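\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\EE}{\mathbb{E}}

\title{\sc A short proof of the viscosity characterization for optimal execution with permanent price impact and fixed transaction cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Junca's infinite horizon model for the sale of a block of shares. The price is a nondegenerate one-dimensional diffusion, and each trade lowers it permanently and carries a fixed cost $k$. Junca's main theorem assumes $k>0$ and a growth condition on the price. It states that the value function is continuous in the interior of the state space, and that it is the only viscosity solution of the Hamilton-Jacobi-Bellman equation that has its boundary behavior and is bounded by the value without impact. We give a short, self-contained proof that needs no dynamic programming principle, no doubling of variables and no Crandall-Ishii lemma. The same argument gives his characterization for $k=0$ and the equality, in that case, of the impulse and singular control values.
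\end{abstract}

\section{Introduction}

A trader who sells a large position pushes the price down. Splitting the order softens this effect, but multiplies any fixed cost of trading. Optimal execution was first studied in discrete time \citep{BL,AC}, and \citet{LMP} combined price impact and fixed cost in an impulse control model. \citet{Junca} treats the infinite horizon problem for a general one-dimensional diffusion and a general permanent impact. His main result (Theorems 2.4 and 2.5 there) characterizes the value function $V$ as the unique viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation, subject to growth and boundary conditions, when the cost is positive. His Theorems 3.1, 3.2 and 4.2 are the companion results for zero cost.

The proofs of such results that we know follow two routes. The first, taken by Junca and in great generality by \citet{Seydel}, derives the equation from the dynamic programming principle. It then obtains uniqueness and continuity by doubling the variables and applying the Crandall-Ishii lemma \citep{CIL}. The second is the stochastic Perron method of \citet{BS}, adapted to impulse control by \citet{BCS}. It avoids dynamic programming, but takes the comparison principle as a hypothesis, which must still be verified.

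In this paper we prove Junca's five theorems, under his hypotheses, without dynamic programming and without doubling. After a classical change of variables, the differential inequality in the HJB equation says that a function is concave. Concavity can be checked by stopping the price at the two ends of an interval, so only two strategies have to be pasted together and no measurable selection is needed. Concavity also survives convolution, so a mollified perturbation of $V$ can serve as a test function, and uniqueness follows from the definition of a subsolution. The method relies on the price being one-dimensional.

Several ingredients come from earlier work. The change of variables is due to \citet{Dynkin}; it was developed for optimal stopping by \citet{DK} and for impulse control by \citet{Egami}. The closest antecedent is \citet{Christensen}, who shows that the value of an impulse control problem, when measurable, is the least superharmonic function that dominates its image under the intervention operator. Lemma \ref{verif} is his verification argument. Deducing the subsolution property from minimality is Perron's method \citep{HIshii}, used in this way by \citet{BCS}. The convex combination with a strict supersolution goes back to \citet{KIshii}, and ours is close to the one in Junca's Theorem 3.2. Mollifying supersolutions of Bellman equations is familiar from \citet{FV} and \citet{Krylov}. Our contribution is to combine these ideas into a direct proof. No result of these papers is used in it.

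Section 2 describes the model and contains the whole proof for positive cost. Section 3 makes the changes needed for zero cost, and Section 4 identifies the impulse and singular control values. Section 5 concludes.

\section{Impulse control model}

Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. Between trades the price follows
\begin{equation}\label{sde}
dP_t=\mu(P_t)\,dt+\sigma(P_t)\,dB_t
\end{equation}
and is absorbed at $0$. On $(0,\infty)$ the coefficients are locally Lipschitz with at most linear growth, and $\sigma\neq0$. The state is $y=(x,p)\in\bar\OO$, where $x$ is the number of shares held and $\OO=(0,\infty)^2$.

Selling $\zeta\in[0,x]$ shares earns $\zeta\alpha(\zeta,p)-k$, where $k\geq0$, and moves the state to
$$\Gamma(y,\zeta)=(x-\zeta,\alpha(\zeta,p)).$$
The impact function $\alpha\geq0$ is continuous, smooth where it is positive, non-increasing in $\zeta$ and non-decreasing in $p$, and
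\begin{equation}\label{flow}
\alpha(0,p)=p,\qquad\alpha(\zeta_1,\alpha(\zeta_2,p))=\alpha(\zeta_1+\zeta_2,p).
\end{equation}
This covers $pe^{-\lambda\zeta}$ and the linear impact stopped at zero, $(p-\lambda\zeta)^+$.

A strategy consists of stopping times $\tau_1\leq\tau_2\leq\cdots$, almost surely all but finitely many of them infinite, and $\mathcal F_{\tau_n}$-measurable sizes $\zeta_n\geq0$ with $\sum\zeta_n\leq x$. Simultaneous trades are executed in order. Write $Y^{n-}$ and $Y^n=(X^n,P^n)$ for the states just before and just after the $n$th trade, and put $\tau_0=0$, $Y^0=y$. With a discount rate $\beta>0$, the value function is
$$V(y)=\sup\EE\Big[\sum_{n\geq1}e^{-\beta\tau_n}(\zeta_nP^n-k)\Big].$$
Terms evaluated at an infinite time are zero. Clearly $V\geq0$, and $V=0$ on $\partial\OO$.

\subsection{Hamilton-Jacobi-Bellman equation}

The HJB equation is
\begin{equation}\label{hjb}
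\min\{Lv,\ v-\MM v\}=0\quad\text{in }\OO,
\end{equation}
where
$$Lv=\beta v-\mu v_p-\tfrac12\sigma^2v_{pp},\qquad
\MM v(y)=\sup_{0\leq\zeta\leq x}\{v(\Gamma(y,\zeta))+\zeta\alpha(\zeta,p)-k\}.$$
The operator $\MM$ is monotone and convex, and commutes with adding constants. Writing $\zeta=\theta x$ with $\theta$ in the compact set $[0,1]$ shows that it preserves upper semicontinuity and lower semicontinuity.

As in \citet{Junca}, let $\psi$ and $\phi$ be positive solutions of $Lf=0$ on $(0,\infty)$, with $\psi$ increasing to infinity and $\phi$ decreasing. (Their existence already forces $\sigma\neq0$, since at a zero of $\sigma$ both $\mu\psi'$ and $\mu\phi'$ would be positive.) Their Wronskian does not vanish, so $F=\psi/\phi$ has $F'>0$. For a function $v$ on $\OO$ put
$$\hat v(x,z)=\frac{v(x,p)}{\phi(p)},\qquad z=F(p).$$
Since $L\phi=L\psi=0$, the chain rule gives, for $v\in C^2$,
\begin{equation}\label{concave}
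Lv=-\tfrac12\sigma^2\phi\,(F')^2\,\hat v_{zz}.
\end{equation}

\begin{definition}
A function $v$ is \emph{superharmonic} if $\hat v(x,\cdot)$ is concave for each $x>0$. A \emph{majorant} is a superharmonic Borel function $v:\bar\OO\to[0,\infty)$ such that $v\geq\MM v$ in $\OO$.
\end{definition}

\subsection{Growth condition}

Let $U(x,p)=\sup_\tau\EE[e^{-\beta\tau}(xP_\tau-k)^+]$, with $P$ given by \eqref{sde}. Throughout the paper we assume
\begin{equation}\label{G1}
\limsup_{p\to\infty}p/\psi(p)<\infty,
\end{equation}
which is Junca's standing condition for $U$ to be finite. For uniqueness only, we use his additional hypothesis $\ell_x=0$, that is,
\begin{equation}\label{G2}
\lim_{p\to\infty}p/\psi(p)=0.
\end{equation}
By \eqref{G1} we can fix $c$ such that $G=c(1+\psi)$ satisfies $G(p)\geq1+p$. We extend $G$ continuously to $p=0$. It is increasing and $LG>0$, so $xG(p)$ is a majorant for every $k\geq0$.

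It\^o's formula and Fatou's lemma give the following fact about \eqref{sde}.
\begin{itemize}
\item[(S)] If $f\in C^2(0,\infty)$, $f\geq0$ and $Lf\geq0$, then $e^{-\beta t}f(P_t)1_{\{P_t>0\}}$ is a supermartingale.
\end{itemize}
In particular $U\leq xG$. Under \eqref{G2}, for each $\eta>0$ there is $c_\eta>0$ with $p\leq c_\eta+\eta G(p)$, and (S) gives
\begin{equation}\label{Ubound}
U(x,p)\leq x\min\{G(p),\ c_\eta+\eta G(p)\}.
\end{equation}

\begin{lemma}\label{verif}
Every majorant $v$ satisfies $v\geq V$. In particular $V\leq xG$.
\end{lemma}

\begin{proof}
Fix a strategy. The state never leaves $\partial\OO$ and trades made there earn $-k$, so we may discard them. If $\tau_{n-1}<\infty$ and $Y^{n-1}\in\OO$, the right tangent to $\hat v(X^{n-1},\cdot)$ at $F(P^{n-1})$ gives $\mathcal F_{\tau_{n-1}}$-measurable $a,b$ such that
$$0\leq v(X^{n-1},\cdot)\leq a\phi+b\psi\quad\text{on }(0,\infty),$$
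with equality on the right at $P^{n-1}$. Use $v\geq\MM v$, and then apply (S) to $a\phi+b\psi$ conditionally on $\mathcal F_{\tau_{n-1}}$:
$$\EE\big[e^{-\beta\tau_n}(v(Y^n)+\zeta_nP^n-k)\big]\leq\EE\big[e^{-\beta\tau_n}v(Y^{n-})\big]\leq\EE\big[e^{-\beta\tau_{n-1}}v(Y^{n-1})\big].$$
Summing over $n$, with $v\geq0$ and monotone convergence, we obtain
$$\EE\sum_{n\geq1} e^{-\beta\tau_n}\zeta_nP^n\leq v(y)+k\,\EE\sum_{n\geq1} e^{-\beta\tau_n}.$$
The left side is finite, by the case $k=0$, $v=xG$. The lemma follows.
\end{proof}

\begin{prop}\label{least}
$V$ is a majorant, and
\begin{equation}\label{lip}
0\leq V(x+d,p)-V(x,p)\leq d\,G(p)\qquad(d\geq0).
\end{equation}
Moreover, $V$ is locally Lipschitz on $\{p>0\}$.
\end{prop}

\begin{proof}
Let $\underline V\leq V$ be the supremum over strategies adapted to the augmented filtration of $B$. Such a strategy is a functional of $B$. It can therefore be restarted at a stopping time $\tau$ by applying it to $B_{\tau+\cdot}-B_\tau$, which is independent of $\mathcal F_\tau$.

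Trading at time $0$ and continuing nearly optimally gives $\underline V\geq\MM\underline V$. Next let $0<a<p<b$. Wait until the time $\tau$ at which the price reaches $a$ or $b$, and then start a nearly optimal strategy for $(x,a)$ or $(x,b)$. If $f$ is the solution of $Lf=0$ that agrees with $\underline V(x,\cdot)$ at $a$ and $b$, this gives
$$\underline V(x,p)\geq\EE[e^{-\beta\tau}f(P_\tau)]=f(p).$$
As $\hat f$ is affine, $\underline V$ is superharmonic. It is then continuous in $p>0$, and it is non-decreasing in $x$, so it is Borel. Thus $\underline V$ is a majorant, and $V=\underline V$ by Lemma \ref{verif}.

For \eqref{lip}, it suffices by Lemma \ref{verif} to check that $v\geq\MM v$ for the superharmonic function
$$v(x,p)=V(x',p)+(x-x')G(p),\qquad x'=(x-d)^+.$$
Given $\zeta\leq x$, put $\zeta'=\min\{\zeta,x'\}$. Either $\zeta'=\zeta$ or $x'-\zeta'=0$, so
$$v(\Gamma(y,\zeta))=V(x'-\zeta',\alpha(\zeta',p))+(x-x'-\zeta+\zeta')\,G(\alpha(\zeta,p)).$$
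Also $G(\alpha(\zeta,p))\leq G(p)$ and $\zeta\alpha(\zeta,p)\leq\zeta'\alpha(\zeta',p)+(\zeta-\zeta')G(p)$. Hence $\MM v(y)\leq\MM V(x',p)+(x-x')G(p)\leq v(y)$.

Finally, concave functions with a common local bound have a common local Lipschitz constant. Together with \eqref{lip}, this proves the last claim.
\end{proof}

\begin{remark}\label{VU}
We also have $V\leq U$. Let $\underline U\leq U$ be the supremum over stopping times of $B$. It is superharmonic and Borel by the argument above. It is non-decreasing in $p$, because solutions of \eqref{sde} do not cross. It is convex in $x$ and zero at $x=0$, hence superadditive in $x$. Therefore
$$\underline U(\Gamma(y,\zeta))+\zeta\alpha(\zeta,p)-k\leq\underline U(x-\zeta,p)+\underline U(\zeta,p)\leq\underline U(y),$$
and Lemma \ref{verif} applies.
\end{remark}

\subsection{Boundary condition}

For a locally bounded $W$ on $\bar\OO$, let $W^*$ and $W_*$ be its upper and lower semicontinuous envelopes on $\bar\OO$. We say that $W$ \emph{satisfies the same boundary conditions as} $V$ if
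\begin{equation}\label{bc}
W(y)=0\quad\text{and}\quad\lim_{y'\to y}(W-V)(y')=0\qquad\text{for all }y\in\partial\OO.
\end{equation}
The limit condition follows from the boundary inequality that Junca imposes, applied to $(W^*,V_*)$ and $(V^*,W_*)$. Under \eqref{bc}, $W_*=0$ and $W^*=V^*$ on $\partial\OO$.

By Proposition \ref{least}, $V_*=V$ everywhere and $V^*=V$ on $\{p>0\}$. Although $V$ may jump at $p=0$, we have
\begin{equation}\label{MV}
\MM V^*=\MM V\quad\text{in }\OO,
\end{equation}
so that $\MM V$ is upper semicontinuous there. Indeed, only trades with $\alpha(\zeta,p)=0$ need attention. For such a trade, every small $q>0$ equals $\alpha(\zeta',p)$ for some $\zeta'<\zeta$, whence $V(x-\zeta,q)\leq V(x-\zeta',q)\leq\MM V(y)+k$. By \eqref{lip}, the same bound holds for $V^*(x-\zeta,0)$.

\subsection{Viscosity solution}

A $C^2$ function $\varphi$ \emph{touches $w$ from above} at $y$ if $\varphi\geq w$ near $y$ and $\varphi(y)=w(y)$. Touching from below is defined symmetrically.

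\begin{definition}\label{def}
A locally bounded function $W$ on $\bar\OO$ is a \emph{viscosity subsolution} of \eqref{hjb} if $\min\{L\varphi,W^*-\MM W^*\}\leq0$ at every point of $\OO$ where some $\varphi$ touches $W^*$ from above. It is a \emph{viscosity supersolution} if $\min\{L\varphi,W_*-\MM W_*\}\geq0$ at every point of $\OO$ where some $\varphi$ touches $W_*$ from below. It is a \emph{viscosity solution} if it is both.
\end{definition}

As usual, globally touching test functions give the same notion. The next lemma lets us test a function along a single line.

\begin{lemma}\label{line}
Let $f(s,q)$ be real-valued and lower semicontinuous near $[a,b]\times\{q_0\}$, and let $\chi\in C^2[a,b]$. Suppose that $f(\cdot,q_0)-\chi$ is positive at $a$ and $b$ and negative somewhere between them. Then a function of the form $\chi(s)-N(q-q_0)^2+C$ touches $f$ from below at a point with $a<s<b$.
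\end{lemma}

\begin{proof}
Consider $f-\chi+N(q-q_0)^2$ on $[a,b]\times[q_0-r,q_0+r]$. For small $r$ it is positive on the sides $s=a$ and $s=b$, whatever $N\geq0$ is. For large $N$ it is positive on the other two sides. Its minimum $C$ is negative, so it is attained in the interior.
\end{proof}

\begin{prop}\label{super}
If $W$ is a viscosity supersolution of \eqref{hjb} and $W_*=0$ on $\partial\OO$, then $W\geq V$.
\end{prop}

\begin{proof}
By Lemma \ref{verif}, it is enough to show that $w=W_*$ is a majorant.

Suppose that $\hat w(x_0,\cdot)$ falls below its chord $\ell$ over some interval $[a,b]$. For small $\eta>0$, Lemma \ref{line} applies to $f(z,x)=\hat w(x,z)$ and
$$\chi(z)=\ell(z)-\eta-\eta(z-a)(b-z).$$
It gives a function $\varphi$ that touches $w$ from below and has $\hat\varphi_{zz}=2\eta$. Then $L\varphi<0$ by \eqref{concave}, a contradiction. So $w$ is superharmonic.

Given $y\in\OO$, let $y_n$ minimize $w+n|\cdot-y|^2$ over a small closed ball around $y$. Then $y_n\to y$, and for large $n$ a paraboloid touches $w$ from below at $y_n$. Hence $w(y)\geq w(y_n)\geq\MM w(y_n)$. Since $\MM w$ is lower semicontinuous, $w(y)\geq\MM w(y)$.

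Taking $\zeta=x$ now gives $w\geq-k$. So for $\eta>0$ the function $w(x,\cdot)+\eta G$ is positive near $\infty$, as well as near $0$. By concavity of its transform, it is positive everywhere. Thus $w\geq0$.
\end{proof}

\begin{theorem}\label{exist}
Assume \eqref{G1} and let $k\geq0$. Then $V$ is continuous in $\OO$ and is a viscosity solution of \eqref{hjb}.
\end{theorem}

\begin{proof}
Continuity and $V\geq\MM V$ are in Proposition \ref{least}. If $\varphi$ touches $V$ from below, then $\hat\varphi(x,\cdot)$ touches a concave function from below, so $L\varphi\geq0$ at the contact point. Hence $V$ is a supersolution.

Suppose that it is not a subsolution. By \eqref{MV}, some $\varphi$ touches $V$ from above at a point $y_0$ where $L\varphi>0$ and $\varphi>\MM V$. Adding $|y-y_0|^4$ to $\varphi$ makes the contact strict. As $\MM V$ is upper semicontinuous, there are a closed ball $K\subset\OO$ around $y_0$ and $\eta>0$ such that
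\begin{equation}\label{bump}
L(\varphi-\eta)>0\text{ on }K,\qquad\varphi-\eta>\MM V\text{ on }K,\qquad\varphi-\eta>V\text{ on }\partial K.
\end{equation}
Let $w=\min\{V,\varphi-\eta\}$ on $K$ and $w=V$ elsewhere. Then $w$ is continuous in $\OO$ and $w\geq\MM V\geq\MM w$. A function that touches $w$ from below also touches $V$ or $\varphi-\eta$ from below, so $w$ is a supersolution. Proposition \ref{super} gives $w\geq V$, which fails at $y_0$.
\end{proof}

\subsection{Uniqueness}

Let $\rho_n\geq0$ be standard mollifiers in the variables $(x,z)$. Given a continuous superharmonic function $v$ on $\OO$ and a compact set $K\subset\OO$, define $v_n$ near $K$, for large $n$, by $\hat v_n=\hat v*\rho_n$. Averages of concave functions are concave, so by \eqref{concave}
\begin{equation}\label{moll}
v_n\in C^2,\qquad Lv_n\geq0,\qquad v_n\to v\text{ uniformly on }K.
\end{equation}

\begin{theorem}\label{uniq}
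Assume \eqref{G2} and $k>0$. Then $V$ is the unique viscosity solution $W$ of \eqref{hjb} that satisfies $W\leq U$ and \eqref{bc}.
\end{theorem}

\begin{proof}
$V$ has these properties by Theorem \ref{exist} and Remark \ref{VU}. If $W$ has them, then $W\geq V$ by Proposition \ref{super}. For the reverse inequality, fix $\varepsilon\in(0,1)$ and put
$$u=W^*,\qquad h=(1+x)^2G(p),\qquad v=(1-\varepsilon)V+\varepsilon h.$$
Then $v$ is continuous and superharmonic in $\OO$, and $h\geq V^*$ and $\MM h\leq h-k$. Since $\varepsilon$ is arbitrary, it suffices to prove $u\leq v$ in $\OO$.

Suppose that $m=\sup_\OO(u-v)>0$. By \eqref{Ubound}, $u\leq\varepsilon h\leq v$ outside a bounded set. By \eqref{bc} and $v\geq V$, the upper limit of $u-v$ at each boundary point is at most $0$. Hence $m$ is finite and $\{u-v\geq m/2\}$ is a compact subset of $\OO$. Let $K\subset\OO$ be a compact neighborhood of this set, and let $u-v_n$ attain its maximum $m_n$ over $K$ at $y_n$. By \eqref{moll}, both $m_n$ and $(u-v)(y_n)$ tend to $m$. So for large $n$ the point $y_n$ is interior to $K$, and
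\begin{equation}\label{touch}
v_n+m_n\text{ touches }u\text{ from above at }y_n,\qquad L(v_n+m_n)\geq\beta m_n>0.
\end{equation}
The subsolution property therefore gives $u(y_n)\leq\MM u(y_n)$.

On the other hand, $u\leq(1-\varepsilon)V^*+\varepsilon h+m$ on all of $\bar\OO$, because $u=V^*\leq h$ on $\partial\OO$. By the convexity of $\MM$ and \eqref{MV},
$$\MM u\leq(1-\varepsilon)\MM V+\varepsilon\MM h+m\leq v+m-\varepsilon k\quad\text{in }\OO.$$
Thus $(u-v)(y_n)\leq m-\varepsilon k$, which contradicts $(u-v)(y_n)\to m$.
\end{proof}

\section{No transaction cost}

From now on $k=0$, and we write $V^{(0)}$ for $V$. Since $\MM v\geq v$ for every $v$, equation \eqref{hjb} no longer restricts subsolutions. Junca replaces it by
\begin{equation}\label{hjb0}
\min\{Lv,\ Dv-p\}=0\quad\text{in }\OO,
\end{equation}
where $Dv=v_x+\gamma(p)v_p$ and $\gamma(p)=-\alpha_\zeta(0,p)\geq0$ for $p>0$. Viscosity solutions are defined as in Definition \ref{def}, with $D\varphi-p$ as the second term. Differentiating \eqref{flow} gives $\alpha_\zeta=-\gamma(\alpha)$ while $\alpha>0$. So $\zeta\mapsto\Gamma(y,\zeta)$ is an integral curve of $-D$ as long as it stays in $\OO$.

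\subsection{Singular control}

In the singular model a strategy is an adapted, continuous, non-decreasing process $\xi$ with $\xi_0=0$ and $\xi\leq x$. The state is $Y_t=(x-\xi_t,P_t)$, where
$$dP_t=\mu(P_t)\,dt+\sigma(P_t)\,dB_t-\gamma(P_t)\,d\xi_t$$
until absorption at $0$. For this model we take $\gamma$ to be Lipschitz, as Junca does. The value function is
$$V_0(y)=\sup_\xi\EE\int_0^\infty e^{-\beta t}P_t\,d\xi_t.$$
We first characterize $V^{(0)}$. Section 4 then shows that $V_0$ is the same function.

\subsection{Viscosity solution}

\begin{prop}\label{super0}
If $W$ is a viscosity supersolution of \eqref{hjb0} and $W_*=0$ on $\partial\OO$, then $W\geq V^{(0)}$.
\end{prop}

\begin{proof}
The function $w=W_*$ is superharmonic, exactly as in Proposition \ref{super}. We claim that for $y_0=(x_0,p_0)\in\OO$ and $0<\zeta\leq x_0$,
\begin{equation}\label{mono}
w(y_0)\geq w(\Gamma(y_0,\zeta))+\int_0^\zeta\alpha(t,p_0)\,dt.
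\end{equation}
The integral is at least $\zeta\alpha(\zeta,p_0)$, so this gives $w\geq\MM w$ and, with $\zeta=x_0$, $w\geq0$. Lemma \ref{verif} then finishes the proof.

First let $\Gamma(y_0,\zeta)\in\OO$. Extend the flow $\alpha$ to small negative times. Near $[-r,\zeta]\times\{p_0\}$, for small $r>0$, the map $(s,q)\mapsto(x_0-s,\alpha(s,q))$ defines smooth coordinates in which $D=-\partial_s$. Put $I(s,q)=\int_0^s\alpha(t,q)\,dt$ and $f=w+I$. If \eqref{mono} fails, then $f(0,p_0)<f(\zeta,p_0)$. We can then choose a smooth $\chi$ with $\chi'>0$ such that $f(\cdot,p_0)-\chi$ is negative at $0$ and positive at $-r$ and $\zeta$. By Lemma \ref{line}, some $\varphi=\chi(s)-N(q-p_0)^2+C-I$ touches $w$ from below. But $D\varphi-p=-\chi'<0$, a contradiction.

If $\Gamma(y_0,\zeta)\in\partial\OO$, let $\zeta_0\leq\zeta$ be the first size at which the curve meets the boundary. By lower semicontinuity, \eqref{mono} holds for $\zeta_0$, and its right side is the same for $\zeta$ as for $\zeta_0$.
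\end{proof}

\begin{theorem}\label{exist0}
Assume \eqref{G1}. Then $V^{(0)}$ is continuous in $\OO$ and is a viscosity solution of \eqref{hjb0}.
\end{theorem}

\begin{proof}
Continuity is known. If $\varphi$ touches $V^{(0)}$ from below at $y$, then $L\varphi(y)\geq0$ as before. Also $\varphi(y)\geq\varphi(\Gamma(y,\zeta))+\zeta\alpha(\zeta,p)$ for small $\zeta\geq0$, and differentiating at $\zeta=0$ gives $D\varphi(y)\geq p$.

If the subsolution property fails at $y_0$, define $w$ as in the proof of Theorem \ref{exist}, with $D\varphi>p$ on $K$ in place of the middle condition of \eqref{bump}. A function that touches $w$ from below touches $V^{(0)}$ or $\varphi-\eta$, so $w$ is a supersolution of \eqref{hjb0}. Since $w(y_0)<V^{(0)}(y_0)$, this contradicts Proposition \ref{super0}.
\end{proof}

\subsection{Uniqueness}

The same differentiation gives $DV^{(0)}\geq p$ wherever $V^{(0)}$ is differentiable. This is almost everywhere, since $V^{(0)}$ is locally Lipschitz. Mollification nearly preserves such an inequality.

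\begin{lemma}\label{comm}
In \eqref{moll}, suppose that $v$ is locally Lipschitz and $Dv\geq g$ almost everywhere, with $g$ continuous. Then $Dv_n\geq g-o(1)$ uniformly on $K$.
\end{lemma}

\begin{proof}
We have $\widehat{Dv}=\hat v_x+a\hat v_z+b\hat v$, where $a=\gamma F'$ and $b=\gamma\phi'/\phi$ are continuous functions of $z$. Since $\hat v_z$ and $\hat v$ are locally bounded, moving $a$ and $b$ inside the convolution causes an error that tends to $0$ uniformly on compact sets. Hence
$$\widehat{Dv_n}=\widehat{Dv}*\rho_n+o(1)\geq\hat g*\rho_n+o(1)=\hat g+o(1),$$
as required.
\end{proof}

\begin{theorem}\label{uniq0}
Assume \eqref{G2}. Then $V^{(0)}$ is the unique viscosity solution $W$ of \eqref{hjb0} that satisfies $W\leq U$ and \eqref{bc}.
\end{theorem}

\begin{proof}
Existence follows from Theorem \ref{exist0} and Remark \ref{VU}, and $W\geq V^{(0)}$ from Proposition \ref{super0}. For the reverse inequality, follow the proof of Theorem \ref{uniq} up to \eqref{touch}, which did not use $k>0$. The subsolution property now gives $Dv_n\leq p$ at $y_n$. But $Dh\geq G\geq p+1$, so $Dv\geq p+\varepsilon$ almost everywhere. By Lemma \ref{comm}, $Dv_n>p$ on $K$ for large $n$, a contradiction.
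\end{proof}

\section{Connection between the two formulations}

\begin{theorem}\label{equal}
Assume \eqref{G1} and that $\gamma$ is Lipschitz. Then $V_0=V^{(0)}$. Consequently Theorem \ref{exist0}, and under \eqref{G2} also Theorem \ref{uniq0}, hold for $V_0$.
\end{theorem}

\begin{proof}
Both functions vanish on $\partial\OO$, so fix $y\in\OO$. Take a singular strategy $\xi$ and a square $K=[1/j,j]^2$ with $y$ in its interior. Let $T_j$ be the minimum of $j$ and the exit time of $Y$ from $K$. The mollifications $v_n\geq0$ of $V^{(0)}$ satisfy $Lv_n\geq0$ and $Dv_n\geq p-o(1)$ on $K$. As $\xi\leq x$, It\^o's formula gives
$$\EE\int_0^{T_j}e^{-\beta t}P_t\,d\xi_t\leq\EE\int_0^{T_j}e^{-\beta t}Dv_n(Y_t)\,d\xi_t+o(1)\leq v_n(y)+o(1).$$
Let $n\to\infty$ and then $j\to\infty$. Nothing is earned after $Y$ reaches $\partial\OO$, so $V_0\leq V^{(0)}$.

Conversely, let $\underline V_0\leq V_0$ be the supremum over strategies adapted to the augmented filtration of $B$. It is superharmonic and Borel, as in Proposition \ref{least}. By Lemma \ref{verif}, it remains to show that $\underline V_0\geq\MM\underline V_0$.

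Fix $\zeta\leq x$. We may assume $q=\alpha(\zeta,p)>0$, since otherwise the corresponding term of $\MM\underline V_0(y)$ is zero. Sell at rate $1/\delta$ during $[0,\delta\zeta]$, wait until the price equals $q$, and then start a nearly optimal strategy for $(x-\zeta,q)$. This gives
$$\underline V_0(y)\geq e^{-\beta\delta\zeta}\,\EE\Big[\int_0^\zeta P_{\delta s}\,ds+g(P_{\delta\zeta})\,\underline V_0(x-\zeta,q)\Big],$$
where $g(q')$ is the expected discount factor for the passage of \eqref{sde} from $q'$ to $q$. On $[q/2,q]$ and on $[q,2q]$, the function $g$ dominates the solution of $Lf=0$ that equals $1$ at $q$ and $0$ at the other endpoint. Hence $g(q')\to1$ as $q'\to q$.

The process $Q_s=P_{\delta s}$ solves
$$dQ_s=\big(\delta\mu(Q_s)-\gamma(Q_s)\big)\,ds+\sqrt\delta\,\sigma(Q_s)\,dB'_s,\qquad 0\leq s\leq\zeta,$$
for a Brownian motion $B'$. Gronwall's lemma, applied up to the exit from $(q/2,2p)$, shows that $Q_s\to\alpha(s,p)$ uniformly on $[0,\zeta]$ in probability as $\delta\to0$. By Fatou's lemma,
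$$\underline V_0(y)\geq\int_0^\zeta\alpha(s,p)\,ds+\underline V_0(x-\zeta,q)\geq\zeta\alpha(\zeta,p)+\underline V_0(\Gamma(y,\zeta)),$$
which completes the proof.
\end{proof}

\section{Conclusions}

For every $k\geq0$ the value function is the least majorant. Minimality gives its continuity, the subsolution property and the lower bound for supersolutions. Mollification gives the upper bounds for subsolutions and for singular strategies. The argument also yields slightly more than the original statements: the value function is locally Lipschitz in $\OO$, and neither its continuity nor the identity $V_0=V^{(0)}$ requires the stronger growth condition \eqref{G2}. Formula \eqref{concave} is essential throughout, and we make no claim about several assets or a finite horizon.

\begin{thebibliography}{99}

\bibitem[Almgren and Chriss(2000)]{AC}
R.~Almgren and N.~Chriss. Optimal execution of portfolio transactions. \emph{Journal of Risk}, 3:5--39, 2000.

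\bibitem[Bayraktar and S\^{\i}rbu(2013)]{BS}
E.~Bayraktar and M.~S\^{\i}rbu. Stochastic Perron's method for Hamilton-Jacobi-Bellman equations. \emph{SIAM J. Control Optim.}, 51:4274--4294, 2013.

\bibitem[Belak et~al.(2017)]{BCS}
C.~Belak, S.~Christensen, and F.~T. Seifried. A general verification result for stochastic impulse control problems. \emph{SIAM J. Control Optim.}, 55:627--649, 2017.

\bibitem[Bertsimas and Lo(1998)]{BL}
D.~Bertsimas and A.~W. Lo. Optimal control of execution costs. \emph{Journal of Financial Markets}, 1:1--50, 1998.

\bibitem[Christensen(2014)]{Christensen}
S.~Christensen. On the solution of general impulse control problems using superharmonic functions. \emph{Stochastic Process. Appl.}, 124:709--729, 2014.

\bibitem[Crandall et~al.(1992)]{CIL}
M.~G. Crandall, H.~Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27:1--67, 1992.

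\bibitem[Dayanik and Karatzas(2003)]{DK}
S.~Dayanik and I.~Karatzas. On the optimal stopping problem for one-dimensional diffusions. \emph{Stochastic Process. Appl.}, 107:173--212, 2003.

\bibitem[Dynkin(1965)]{Dynkin}
E.~B. Dynkin. \emph{Markov Processes}, volume II. Springer, 1965.

\bibitem[Egami(2008)]{Egami}
M.~Egami. A direct solution method for stochastic impulse control problems of one-dimensional diffusions. \emph{SIAM J. Control Optim.}, 47:1191--1218, 2008.

\bibitem[Fleming and Vermes(1989)]{FV}
W.~H. Fleming and D.~Vermes. Convex duality approach to the optimal control of diffusions. \emph{SIAM J. Control Optim.}, 27:1136--1155, 1989.

\bibitem[H.~Ishii(1987)]{HIshii}
H.~Ishii. Perron's method for Hamilton-Jacobi equations. \emph{Duke Math. J.}, 55:369--384, 1987.

\bibitem[K.~Ishii(1993)]{KIshii}
K.~Ishii. Viscosity solutions of nonlinear second order elliptic PDEs associated with impulse control problems. \emph{Funkcial. Ekvac.}, 36:123--141, 1993.

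\bibitem[Junca(2010)]{Junca}
M.~Junca. Optimal execution strategy in the presence of permanent price impact and fixed transaction cost. arXiv:1007.0199, 2010.

\bibitem[Krylov(2000)]{Krylov}
N.~V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Related Fields}, 117:1--16, 2000.

\bibitem[Ly~Vath et~al.(2007)]{LMP}
V.~Ly~Vath, M.~Mnif, and H.~Pham. A model of optimal portfolio selection under liquidity risk and price impact. \emph{Finance Stoch.}, 11:51--90, 2007.

\bibitem[Seydel(2011)]{Seydel}
R.~C. Seydel. General existence and uniqueness of viscosity solutions for impulse control of jump-diffusions. arXiv:1101.0172, 2011.

\end{thebibliography}

\end{document}
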